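# DESIGN-INVARIANT RELATIVE RISKS AND PROPORTIONAL HAZARDS: A THRESHOLD AT HAZARD RATIO TWO

Claude

*Autonomous unpublished manuscript*

Chen and Zhou [*Ann. Statist.* **35** (2007) 888–916] estimated the relative risk between two covariate values from a partial likelihood localized at both, and noted that the comparison can also be routed through a third value. Under proportional hazards, all routes have the same limit for every covariate distribution. In this paper, we ask whether the converse holds. We assume positive hazards, finite follow-up, and covariate-independent censoring with no atoms before the end of follow-up. The converse then holds if some limiting hazard ratio is at least 2, or if all of them equal 1. It fails for every nonconstant risk function with oscillation less than $\log 2$. We also classify the models in which one risk function maximizes the population partial likelihood for all designs. The counterexamples have discontinuous hazard ratios, but the threshold persists for continuous hazards in a fixed, sufficiently wide positive range. If a limiting hazard ratio stays within $\eta$ of $\theta$ for all designs, the largest possible departure from proportionality has exact order $\eta^{1/3}$ for $\theta=1$, order $1$ for $1<\theta<2$, and order $1/\log(1/\eta)$ for $\theta\ge2$.

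**1. Introduction.** Let $\lambda_x(t)$ be the hazard rate of a survival time $T$ given $X=x$. The proportional hazards model [5] states that

$$\lambda_x(t)=\lambda_0(t)\exp\{\psi(x)\}.\tag{1.1}$$

For an unspecified risk function $\psi$, Fan, Gijbels and King [6] estimated the derivatives of $\psi$ by a local partial likelihood. Chen and Zhou [4] pooled the neighborhoods of two points and obtained a direct estimator $\hat\alpha(x,y)$ of $\psi(y)-\psi(x)$.

Their estimator has an unusual feature. Each pair of points is compared in its own risk sets, so nothing forces

$$\hat\alpha(x,z)=\hat\alpha(x,y)+\hat\alpha(y,z).\tag{1.2}$$

Remark 3 of [4], prompted by a referee, points this out. Methods that fit a single function, such as the global partial likelihood of [3], satisfy (1.2) by construction. For the pairwise estimator, agreement of the two sides in the limit is a prediction of model (1.1). The prediction holds for every distribution of $X$, or design, and the analyst can vary the design by weighting the neighborhoods.

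In this paper, we ask whether this prediction characterizes the model. Suppose that all routes agree in the limit for every design. Must the hazards be proportional? Under the two conditions of Section 2, the answer depends on the size of the effect. One pair of covariate values with a limiting hazard ratio of at least 2 forces (1.1) for all covariate values. On the other hand, every risk function with $0<\sup\psi-\inf\psi<\log2$ arises from a model with crossing hazards in which no change of route or design alters the limit.

We obtain three further results. First, we determine all models in which the full partial likelihood has a design-free target. They are Cox models on a time scale that may run backward. Second, when the only censoring is at the end of follow-up, we give sharp bounds on the nonproportionality that a design-free hazard ratio can conceal. Third, for continuous hazards bounded away from zero and infinity, we find the exact order of the nonproportionality that a nearly design-free hazard ratio can conceal.

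There are several related studies. The limit of the Cox estimator under misspecification was derived by Struthers and Kalbfleisch [14], Lin and Wei [12] and Hjort [10], and was interpreted as an average effect by Xu and O'Quigley [17]. It depends in general on the design and on the censoring. Gillen and Emerson [8] showed that weighted logrank comparisons can be nontransitive, and Grendar [9] studied the alternatives that rank tests cannot detect. Gill and Schumacher [7] and Lin [11] tested (1.1) by varying weights that depend on time. Our weights depend only on the covariate.

The closest work is that of Buja et al. [2], who call a regression functional *well-specified* if it does not depend on the distribution of the regressors. Following White [16], they diagnose failures of this property by reweighting. For least squares, the property is equivalent to linearity of the conditional mean. For a general estimating equation, it is equivalent to conditional unbiasedness. That criterion requires the equation to be linear in the regressor distribution, which the Cox score is not. To our knowledge, no characterization has been available for the partial likelihood.

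Section 2 states the results, Section 3 gives examples and Section 4 concludes. The proofs are in the Appendix.

**2. Design invariance of the partial likelihood.** The covariate takes values in a set $\mathcal X$ with at least two points. Write $\Lambda_x(t)=\int_0^t\lambda_x$ and $S_x=e^{-\Lambda_x}$. Let $C$ be the censoring time and let follow-up end at $\tau<\infty$. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C,\tau)$ and $\delta=I\{T\le\min(C,\tau)\}$. We impose the following conditions:

1. each $\lambda_x$ is positive and integrable on $[0,\tau]$;
2. $C$ is independent of $(T,X)$, and $G(t)=P(C\ge t)$ is continuous and positive on $[0,\tau]$.

Model (1.1) is not assumed. When we say that it holds, we mean for each $x$ and almost every $t\in[0,\tau]$.

We first identify the limit of the estimator of [4] for a real covariate with density $f$. Let $K$ be a kernel and $K_h(u)=K(u/h)/h$. For $l=1,2$, let $\hat P_l(x)=\sum_{j=1}^p\hat\beta_{lj}(x-x_l)^j$ be the local polynomial fitted at $x_l$ by the method of [6] with bandwidth $h_1$. Set

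$$\hat N_l(t)=\frac1n\sum_{i=1}^nK_h(X_i-x_l)\delta_iI\{Y_i\le t\},\qquad \hat s_l(t)=\frac1n\sum_{i=1}^nK_h(X_i-x_l)I\{Y_i\ge t\}e^{\hat P_l(X_i)}.$$

Give the second neighborhood a weight $\gamma>0$, and let $\hat\alpha_\gamma(x_1,x_2)$ maximize

$$\gamma\alpha\hat N_2(\tau)-\int_0^\tau\log(\hat s_1+\gamma e^\alpha\hat s_2)\,d(\hat N_1+\gamma\hat N_2)\tag{2.1}$$

over $\alpha$. The choice $\gamma=1$ gives the estimator of [4]. For $w>0$, define

$$U_{xy}(\theta,w)=\int_0^\tau\frac{GS_xS_y}{S_x+w\theta S_y}(\lambda_y-\theta\lambda_x)\,dt.\tag{2.2}$$

This function has a negative derivative in $\theta$ and changes sign on $(0,\infty)$. Denote its root by $\exp\{\alpha(x,y;w)\}$. The root is also the limit of the ordinary two-sample Cox hazard ratio when the groups are allocated in the ratio $1:w$ [14].

PROPOSITION 1. *Assume conditions 1 and 2. Let $x_1,x_2$ be interior points of $\mathcal X\subset\mathbb R$ at which $f$ is positive and continuous and $x\mapsto\lambda_x\in L^1[0,\tau]$ is continuous. Let $K$ be a bounded density with compact support, and let $h\le h_1\to0$ and $nh\to\infty$. Then*

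$$\hat\alpha_\gamma(x_1,x_2)\xrightarrow{p}\alpha\{x_1,x_2;\gamma f(x_2)/f(x_1)\}.$$

Thus every allocation ratio $w$ can be examined with one sample. From now on, $\mathcal X$ is arbitrary.

2.1. *Agreement of direct and indirect comparisons.* If the design weights of $x,y,z$ are in the ratio $1:u:uv$, the population version of (1.2) is

$$\alpha(x,z;uv)=\alpha(x,y;u)+\alpha(y,z;v).\tag{2.3}$$

We call the model *invariant, with risk function $\psi$*, if

$$\alpha(x,y;w)=\psi(y)-\psi(x)\qquad\text{for all }x,y\in\mathcal X\text{ and }w>0.$$

PROPOSITION 2. *Assume conditions 1 and 2, and let $\mathcal X$ have at least three points. The model is invariant if and only if, for each triple of distinct points, (2.3) holds on a nonempty open set of $(u,v)\in(0,\infty)^2$.*

Our main result is the following.

THEOREM 1. *Assume conditions 1 and 2.*

(i) *Suppose that the model is invariant with risk function $\psi$. Then (1.1) holds on all of $\mathcal X$ if $\psi$ is constant, or if there is one pair $x,y$ with $\psi(y)>\psi(x)$ that satisfies any of the following:*

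- (a) $\psi(y)-\psi(x)\ge\log2$;
- (b) *$\lambda_y/\lambda_x$ is continuous on $(0,\tau)$;*
- (c) *$\lambda_y\ge\lambda_x$ almost everywhere.*

(ii) *For every $G$ as in condition 2 and every $\psi$ with $0<\sup\psi-\inf\psi<\log2$, there is an invariant model with risk function $\psi$ in which $\lambda_x$ and $\lambda_y$ cross whenever $\psi(x)\ne\psi(y)$. Its hazards are piecewise continuous in $t$ and bounded away from zero and infinity.*

In particular, for a risk function that attains its maximum and minimum, invariance forces proportional hazards if and only if

$$\max\psi-\min\psi\notin(0,\log2).$$

The number 2 has a simple source. Suppose that a pair has a design-free hazard ratio $\theta>1$ but nonproportional hazards. We show that $\Lambda_y-\Lambda_x$ then has a local maximum, and that $\lambda_y/\lambda_x$ takes values below $2-\theta$ immediately after it. Since hazards are positive, $\theta<2$.

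REMARK 1. Agreement of all routes under a single design is not enough, even for smooth hazards, a continuum of covariate values and large effects. See Section 3.2.

REMARK 2. Censoring may depend on $X$ in [4], but Theorem 1(i) fails in that generality. Take any hazards bounded by $B$, and let the censoring hazard be $B-\lambda_x$. The at-risk probability is then $e^{-Bt}$ for every $x$. The limiting hazard ratio is $\int e^{-Bt}\lambda_y\,dt/\int e^{-Bt}\lambda_x\,dt$ for every allocation, so all routes agree.

2.2. *The full partial likelihood.* For a design $\pi$ with finite support, the population log partial likelihood of a function $g$ is, up to a constant,

$$\ell_\pi(g)=\sum_x\pi_x\int_0^\tau GS_x\lambda_x\Big\{g(x)-\log\sum_y\pi_yS_ye^{g(y)}\Big\}\,dt.$$

The next theorem says exactly when its maximizer is well-specified in the sense of [2].

THEOREM 2. *Under conditions 1 and 2, a function $\psi$ maximizes $\ell_\pi$ for every finitely supported $\pi$ if and only if*

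$$\Lambda_x(t)=A(t)+e^{\psi(x)}L(t)\qquad\text{for all }x\text{ and }t,\tag{2.4}$$

*where $A$ and $L$ are absolutely continuous, vanish at $0$ and satisfy*

$$\int_0^\tau G\,\phi(L)\,d(e^{-A})=0\qquad\text{for every continuous }\phi.\tag{2.5}$$

We call (2.4)–(2.5) a *folded Cox model*. If $L$ is strictly increasing, then (2.5) gives $A=0$ and we recover (1.1). Otherwise $L$ passes through some levels several times, and the contributions of $A$ on these passages cancel. Taking two-point designs shows that folded Cox models are invariant.

REMARK 3. In a folded Cox model, (2.5) and integration by parts give

$$E\{\delta\,\phi(L(Y))\mid X=x\}=e^{\psi(x)}E\Big\{\int_0^{L(Y)}\phi(l)\,dl\ \Big|\ X=x\Big\}.$$

Hence the transformed data $(L(Y),\delta)$ have the constant failure hazard $e^{\psi(x)}$. The Cox model requires an increasing transformation with this property, whereas design invariance allows one that is not monotone.

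2.3. *The size of the departure from proportionality.* We now consider two covariate values, labeled 1 and 2, and write $\theta(w)=\exp\{\alpha(1,2;w)\}$. Proportional hazards with ratio $\theta$ means that $S_2=S_1^\theta$.

THEOREM 3. *Assume condition 1 and $G\equiv1$ on $[0,\tau]$. If $\theta(w)=\theta\in(1,2)$ for all $w>0$, then*

$$(\theta-1)^{\theta-1}\le\frac{S_2(t)}{S_1(t)^\theta}\le\frac1{\theta-1},\qquad0\le t\le\tau.$$

*For each $\theta\in(1,2)$, both bounds are best possible.*

By Theorem 1(i)(b), exact counterexamples disappear when the hazards are continuous. The threshold nevertheless remains, because it governs what follows from approximate invariance. Fix $\theta\ge1$ and $B>1$, and define

$$\omega(\eta)=\sup\Big\{\|\Lambda_2-\theta\Lambda_1\|_\infty:\ \sup_{w>0}|\theta(w)-\theta|\le\eta\Big\}.$$

The outer supremum is over pairs of continuous hazards on $[0,\tau]$ with values in $[1/B,B]$.

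THEOREM 4. *Fix $G$ as in condition 2 and $\theta\ge1$. For every sufficiently large $B$, as $\eta\downarrow0$,*

$$\omega(\eta)\asymp\begin{cases}\eta^{1/3},&\theta=1,\\ 1,&1<\theta<2,\\ 1/\log(1/\eta),&\theta\ge2.\end{cases}$$

*The constants depend only on $\theta$, $B$, $G$ and $\tau$.*

Thus, for $1<\theta<2$, no positive tolerance on the variation of the hazard ratio guarantees that the departure from proportionality is arbitrarily small. For $\theta\ge2$ there is such a guarantee, but the tolerance must be exponentially small.

**3. Examples.** Both examples have $G\equiv1$ and can be checked by hand.

3.1. *Crossing hazards with hazard ratio $3/2$ for every allocation.* Let $\tau=3$. Let $r$ and $Z$ interpolate linearly between the values in Table 1, and put $S_1=Zr^2$ and $S_2=Zr^3$.

TABLE 1
*A folded Cox model*

| $t$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $r$ | 1 | 0.95 | 1 | 0.95 |
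| $Z$ | 1 | 1.09 | 0.91 | 1 |
| $S_1$ | 1 | 0.9837 | 0.91 | 0.9025 |
| $S_2$ | 1 | 0.9345 | 0.91 | 0.8574 |

Since $0.9<Z/r<1.2$ throughout, both hazards are positive. On $(1,2)$ we have $\lambda_2/\lambda_1<1/2$, and the survival curves meet at $t=2$. However, $\lambda_2-\frac32\lambda_1=Z'/(2Z)$, so

$$U_{12}(3/2,w)=\frac12\int_0^3\frac{r^3}{1+3wr/2}\,Z'\,dt.$$

On each unit interval, $r$ traverses $[0.95,1]$ at the same speed. The three values of $Z'$ are $0.09$, $-0.18$ and $0.09$, which sum to zero. Hence $\theta(w)=3/2$ for every $w$.

Much larger departures are possible. In the models constructed for Theorem 3 with $\theta=3/2$, the curve $(S_1,S_2)$ passes arbitrarily close to $(1/2,1/4)$, then $(1/4,1/4)$, then $(1/4,1/8)$.

3.2. *Agreement of all routes under one design.* Let $\tau=1$, let $\mathcal X$ be a compact subinterval of $(0,1)$, and set

$$S_x(t)=\{1-(1-x^2)t\}^{1/2},\qquad f(x)\propto\frac1{1-x},\qquad\theta_x=\frac{1-x}{1+x}.$$

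The hazards are smooth, and no two of them are proportional. Put $a_x=S_x/(1+x)$. Then $a_x\propto f(x)\theta_xS_x$, $\lambda_x/\theta_x=1/(2a_x^2)$ and $\int_0^1a_x^{-1}dt=2$. Therefore $U_{xy}\{\theta_y/\theta_x,f(y)/f(x)\}$ is a multiple of

$$\int_0^1\frac{a_xa_y}{a_x+a_y}\Big(\frac1{a_y^2}-\frac1{a_x^2}\Big)dt=\int_0^1\Big(\frac1{a_y}-\frac1{a_x}\Big)dt=0.$$

Under this design, the limiting hazard ratio is $\theta_y/\theta_x$ along every route. It can be made arbitrarily large by the choice of $\mathcal X$.

**4. Conclusion.** Under conditions 1 and 2, agreement of direct and indirect pairwise comparisons for all designs implies proportional hazards when the covariate effect is absent or reaches a hazard ratio of 2. For intermediate effects it does not, and a relative risk can be the same in every design although the hazards cross. Our results concern limits of estimators, and we have not developed the sampling theory of a test based on them. We also leave open whether every invariant model with more than two covariate values is a folded Cox model.

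## APPENDIX: PROOFS

We begin with notation for a pair labeled 1, 2 and a number $\theta>0$. Set

$$D=\Lambda_2-\Lambda_1,\qquad H=GS_1.$$

Except in the proof of Proposition 1, $P$ and $E$ are conditional on the first covariate value, so that $H(t)=P(Y\ge t)$. The law of $Y$ dominates the measure $H\lambda_1dt$, and hence charges every subinterval of $[0,\tau]$. For absolutely continuous $g$ with $g(0)=0$, Fubini's theorem gives

$$\int_0^\tau Hg'\,dt=Eg(Y).\tag{A.1}$$

Let $\mu$ and $\nu$ be the images under $D$ of $H\lambda_1dt$ and $H(\lambda_2-\theta\lambda_1)dt$, respectively. Put $m(l)=P\{D(Y)>l\}$ for $l\ge0$ and $m(l)=-P\{D(Y)<l\}$ for $l<0$. Applying (A.1) to $g(t)=\int_0^{D(t)}\phi$, for continuous $\phi$, yields

$$\nu(dl)=m(l)\,dl-(\theta-1)\mu(dl).\tag{A.2}$$

When $\nu=0$ and $\theta>1$, this is a censored form of the Stein identity for the exponential distribution; see [13]. It follows from (A.2) that, for every compact interval $J$ of length $|J|$,

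$$(\theta-1)\mu(J)\le|J|\,P\{D(Y)\ge\min J\}+|\nu(J)|.\tag{A.3}$$

Finally, define

$$F(s)=\int\frac{\nu(dl)}{e^l+s},\qquad\Delta=\sup_{s>0}(1+s)|F(s)|,$$

so that $U_{12}(\theta,w)=F(w\theta)$.

LEMMA 1. *The function $\log\theta(w)$ is bounded and is real analytic in $\log w$. Moreover,*

$$\sup_{w>0}|\theta(w)-\theta|\asymp\Delta,\tag{A.4}$$

*with constants that are uniform over hazards with values in $[1/B,B]$, and*

$$\Big|\int e^{i\xi l}e^{-l/2}\nu(dl)\Big|\le\Delta\cosh(\pi\xi),\qquad\xi\in\mathbb R.\tag{A.5}$$

*In particular, $\theta(w)\equiv\theta$ if and only if $\nu=0$.*

PROOF. Analyticity follows from the implicit function theorem. Put

$$I_j(s)=\int_0^\tau\frac{1+s}{e^D+s}H\lambda_j\,dt,\qquad j=1,2.$$

The fraction lies between $1$ and $e^{-D}$, so $I_j$ is bounded away from zero and infinity. At $s=w\theta(w)$, the equation defining $\theta(w)$ gives

$$\theta(w)=I_2(s)/I_1(s),\qquad(1+s)F(s)=\{\theta(w)-\theta\}I_1(s).$$

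The first identity shows that $\log\theta(w)$ is bounded. Hence $w\theta(w)$ takes every positive value, and the second identity gives (A.4). Next,

$$e^{u/2}F(e^u)=\int\frac{e^{-l/2}\,\nu(dl)}{2\cosh\{(u-l)/2\}}.$$

The left side has $L^1(du)$ norm at most $\pi\Delta$. The Fourier transform of $1/\{2\cosh(u/2)\}$ is $\pi/\cosh(\pi\xi)$, and (A.5) follows. □

LEMMA 2. *Suppose that $\theta(w)\equiv\theta\ge1$. Then $D\ge0$, and $D\equiv0$ if $\theta=1$. If $\theta>1$ and $\Lambda_2\not\equiv\theta\Lambda_1$, there are $\sigma\in(0,\tau)$ and $\kappa>\theta-1$ with the following property. For every small $\varepsilon>0$, each of the sets*

$$\{t\in(\sigma-\varepsilon,\sigma):\lambda_2/\lambda_1\ge1+\kappa\},\qquad\{t\in(\sigma,\sigma+\varepsilon):\lambda_2/\lambda_1\le1-\kappa\}$$

*has positive measure.*

PROOF. By Lemma 1 and (A.2), $m(l)\,dl=(\theta-1)\mu(dl)\ge0$. Hence $D(Y)\ge0$ almost surely, with equality if $\theta=1$. Since $D$ is continuous and $Y$ has full support, the first two claims follow.

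Let $\theta>1$. For $u<v$ and $J=D([u,v])$, (A.3) gives

$$(\theta-1)H(v)\int_u^v\lambda_1\,dt\le|J|\,P\{D(Y)\ge\min J\}.\tag{A.6}$$

Thus $D$ is not constant on any interval. If $D$ is nondecreasing, it is therefore injective, and $\nu=0$ gives $\lambda_2=\theta\lambda_1$ almost everywhere.

Otherwise, there is a $t_1$ with $b:=\max_{[0,t_1]}D>D(t_1)\ge0$. Let $\sigma\in(0,t_1)$ be the first time at which $D=b$. The event $D(Y)\ge b$ implies $Y\ge\sigma$, and it excludes values of $Y$ near $t_1$. Hence

$$P\{D(Y)\ge b\}<H(\sigma).$$

Apply (A.6) with $[u,v]=[\sigma-\varepsilon,\sigma]$ and with $[u,v]=[\sigma,\sigma+\varepsilon]$. As $\varepsilon\to0$, the probability in (A.6) tends to $P\{D(Y)\ge b\}$, and $H(v)\to H(\sigma)$ because $G$ is continuous. So there is a $\kappa>\theta-1$ such that $|J|\ge\kappa\int_u^v\lambda_1$ for both intervals and all small $\varepsilon$.

On both intervals, $D$ is largest at $\sigma$. If $t$ minimizes $D$ on $[\sigma,\sigma+\varepsilon]$, then $t>\sigma$ and

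$$\int_\sigma^t(\lambda_1-\lambda_2)=|J|\ge\kappa\int_\sigma^t\lambda_1.$$

If $t$ minimizes $D$ on $[\sigma-\varepsilon,\sigma]$, then $t<\sigma$ and $\int_t^\sigma(\lambda_2-\lambda_1)\ge\kappa\int_t^\sigma\lambda_1$. These two inequalities prove the lemma. □

PROOF OF PROPOSITION 1. We use the concavity lemma of [1]: if random concave functions converge pointwise in probability to a function with a unique maximizer, their maximizers converge to it in probability.

For $b\in\mathbb R^p$, put $P_b(u)=\sum_{j=1}^pb_ju^j$. For $x\in\{x_1,x_2\}$, Chebyshev's inequality gives

$$\frac1n\sum_iK_{h_1}(X_i-x)I\{Y_i\ge t\}e^{P_b\{(X_i-x)/h_1\}}\xrightarrow{p}f(x)G(t)S_x(t)\int e^{P_b}K.$$

The convergence is uniform in $t$, because both sides are monotone and the limit is continuous. Write the criterion of [6] in terms of $b_j=h_1^j\beta_j$, divide it by $n$ and subtract its value at $b=0$. The result is concave and converges in probability to

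$$f(x)P(\delta=1\mid X=x)\Big\{\int P_bK-\log\int e^{P_b}K\Big\}.$$

By Jensen's inequality, the unique maximizer is $b=0$. Since $h\le h_1$, it follows that $\hat P_l\to0$ in probability, uniformly on the support of $K_h(\cdot-x_l)$.

The same argument now gives $\hat s_l\to f(x_l)GS_{x_l}$ and $\hat N_l(t)\to f(x_l)\int_0^tGS_{x_l}\lambda_{x_l}$, uniformly in probability. So (2.1) converges for each $\alpha$. The derivative of its limit is $\gamma f(x_2)U_{x_1x_2}\{e^\alpha,\gamma f(x_2)/f(x_1)\}$, and the concavity lemma applies again. □

PROOF OF PROPOSITION 2. Invariance clearly implies (2.3). Conversely, differentiate (2.3) with respect to $\log u$ and to $\log v$ on an open rectangle. This gives

$$\frac{\partial\alpha(x,y;u)}{\partial\log u}=\frac{\partial\alpha(y,z;v)}{\partial\log v},$$

so $\alpha(x,y;u)$ is affine in $\log u$ on an interval. By Lemma 1 it is analytic and bounded, and hence constant. The constants are antisymmetric by (2.2) and additive by (2.3). Fix $x_0$ and take $\psi(x)=\alpha(x_0,x;1)$. □

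PROOF OF THEOREM 1. Write $\theta_x=e^{\psi(x)}$.

(i) By Lemma 2, points with equal values of $\psi$ have equal cumulative hazards. This settles the case of constant $\psi$.

Otherwise, label the given pair 1, 2 and apply Lemma 2 with $\theta=\theta_2/\theta_1$. The behavior at $\sigma$ described there is impossible under (a), because then $1-\kappa<0$. It is also impossible under (b) or (c). Hence $\Lambda_i=\theta_i\Lambda_0$ for $i=1,2$ and some $\Lambda_0$.

Now take any $x$ with $\theta_x\notin\{\theta_1,\theta_2\}$, and put $R=\Lambda_x-\theta_x\Lambda_0$. Lemma 1 for the pair $(i,x)$ gives

$$\int_0^\tau Ge^{-\theta_i\Lambda_0}\,\phi\{(\theta_x-\theta_i)\Lambda_0+R\}\,R'\,dt=0$$

for every continuous $\phi$. Fix $c>\max(\theta_2,\theta_x)$ and take $\phi(l)=e^{-a_il}$, where

$$a_i=\frac{c-\theta_i}{\theta_x-\theta_i}=1+\frac{c-\theta_x}{\theta_x-\theta_i}.$$

The numbers $a_1,a_2$ are distinct and nonzero, and $\int_0^\tau Ge^{-c\Lambda_0}(e^{-a_iR})'dt=0$.

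Let $V$ take values in $[0,\tau]$ with $P(V\ge t)=G(t)e^{-c\Lambda_0(t)}$. As in (A.1), the function $a\mapsto Ee^{-aR(V)}$ equals 1 at the three points $0,a_1,a_2$. This function is strictly convex unless $R(V)=0$ almost surely. Since $V$ has full support, $R\equiv0$.

(ii) Add a constant to $\psi$ so that $1\le\theta_x\le\Theta<2$. Fix $c\in(\Theta/2,1)$ and $0<\varepsilon<\tau/3$. Define absolutely continuous $L$ and $Z$ by $L(0)=0$, $Z(0)=1$ and

$$(L',GZ')=\begin{cases}(1,c)&\text{on }[0,\varepsilon),\\(-1,-2c)&\text{on }[\varepsilon,2\varepsilon),\\(1,c)&\text{on }[2\varepsilon,3\varepsilon),\\(1,0)&\text{on }[3\varepsilon,\tau].\end{cases}$$

Put $S_x=Ze^{-\theta_xL}$. On the four intervals, the hazard $\lambda_x$ equals, in turn,

$$\theta_x-\frac c{GZ},\qquad\frac{2c}{GZ}-\theta_x,\qquad\theta_x-\frac c{GZ},\qquad\theta_x.$$

As $\varepsilon\to0$, $GZ\to1$ uniformly on $[0,3\varepsilon]$. For small $\varepsilon$, the hazards are therefore bounded away from zero and infinity. They cross because $\lambda_y-\lambda_x=(\theta_y-\theta_x)L'$. For continuous $\phi$,

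$$\int_0^\tau G\phi(L)\,dZ=(c-2c+c)\int_0^\varepsilon\phi(l)\,dl=0.$$

With $\theta=\theta_y/\theta_x$, we have $\lambda_y-\theta\lambda_x=(\theta-1)Z'/Z$. Hence $U_{xy}(\theta,w)$ is an integral of this form, and it vanishes for every $w$. □

PROOF OF THEOREM 2. Put $\theta_x=e^{\psi(x)}$ and

$$q_x=\pi_x\theta_x,\qquad\rho_x=\lambda_x/\theta_x,\qquad Q=\sum_yq_yS_y,\qquad\bar\rho=Q^{-1}\sum_yq_yS_y\rho_y.$$

The function $\ell_\pi$ is concave. Its derivative with respect to $g(x)$ at $\psi$ is $q_xW_x(q)$, where

$$W_x(q)=\int_0^\tau GS_x(\rho_x-\bar\rho)\,dt.$$

Under (2.4), $\rho_x=L'+A'/\theta_x$, and the ratios $S_y/Q$ are continuous functions of $L$. So $S_x(\rho_x-\bar\rho)=e^{-A}A'\phi(L)$ for a continuous $\phi$, and (2.5) gives $W_x=0$. This proves sufficiency.

For necessity, two-point designs show that the model is invariant. If $\psi$ is constant, Theorem 1 gives (2.4) with $A=0$. Otherwise, choose points 1, 2 with $\theta_1\ne\theta_2$, and define $A$ and $L$ by $\Lambda_i=A+\theta_iL$ for $i=1,2$. With $\theta=\theta_2/\theta_1$, we have

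$$D=(\theta_2-\theta_1)L,\qquad H(\lambda_2-\theta\lambda_1)=(\theta-1)Ge^{-\theta_1L}(e^{-A})'.$$

Hence $\nu=0$ gives (2.5).

Take any third point, labeled 3, and put $R=\Lambda_3-A-\theta_3L$. For designs on these three points, each $W_k$ is homogeneous of degree zero in $q$, and so vanishes on $(0,\infty)^3$. Since $\partial\bar\rho/\partial q_k=S_k(\rho_k-\bar\rho)/Q$,

$$0=\frac{\partial W_k}{\partial q_1}-\frac{\partial W_1}{\partial q_k}=\int_0^\tau H\,\frac{S_k}Q\,(\rho_k-\rho_1)\,dt,\qquad k=2,3.$$

Let $p_j=S_j/(S_1+S_2+S_3)$ and $\mathbf p=(p_1,p_2,p_3)$. Repeated differentiation at $q=(1,1,1)$ shows that $\int Hp_k\,g(\mathbf p)(\rho_k-\rho_1)\,dt=0$ for every polynomial $g$.

The $p_j$ are bounded away from zero, and $R$ is a linear combination of the functions $\Lambda_j-\Lambda_1=\log(p_1/p_j)$. By the Weierstrass theorem, we may therefore replace $g(\mathbf p)$ by $R/p_k$. Thus $\int HR(\rho_k-\rho_1)\,dt=0$ for $k=2,3$. Now

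$$\rho_2-\rho_1=(\theta_2^{-1}-\theta_1^{-1})A',\qquad\rho_3-\rho_1=(\theta_3^{-1}-\theta_1^{-1})A'+R'/\theta_3.$$

It follows that $\int HRR'\,dt=0$. By (A.1), $ER(Y)^2=0$, so $R\equiv0$. □

PROOF OF THEOREM 3. Put $k=1/(\theta-1)>1$, $L=kD$ and $z=L-\Lambda_1$, so that $\Lambda_2-\theta\Lambda_1=z/k$. We must show that

$$-\log k\le\Lambda_2-\theta\Lambda_1\le k^{-1}\log k.\tag{A.7}$$

By Lemma 1, the hypothesis is equivalent to

$$\int_0^\tau e^{-\Lambda_1}\phi(L)\,z'\,dt=0\qquad\text{for every continuous }\phi.\tag{A.8}$$

Taking $\phi=\exp$ gives $z(\tau)=0$.

Let $\tilde\mu$ be the image of $e^{-\Lambda_1}\lambda_1dt$ under $L$. By Lemma 2 and (A.2), it is concentrated on $[0,\infty)$ with density $\tilde m(l)=P\{L(Y)>l\}$. It is also dominated by the law of $L(Y)$, so $-d\tilde m\ge\tilde m\,dl$. Hence $\tilde m(l)\le e^{-l}$, and for $u<v$,

$$\int_u^ve^z\lambda_1\,dt\le\int_{L([u,v])}e^l\,\tilde\mu(dl)\le|L([u,v])|\le\int_u^v|L'|\,dt.$$

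Thus $|L'|\ge e^z\lambda_1$ almost everywhere. Positivity of $\lambda_2$ gives $L'>-k\lambda_1$. Almost everywhere on $\{z>\log k\}$, we must therefore have $L'\ge e^z\lambda_1$, and so $z'>0$. Since $z(\tau)=0$, this set is empty. This proves the upper bound in (A.7).

Fix $t$, and let $M=\max_{[0,t]}L$ be attained at $t_0\le t$. We have $1-e^{-\Lambda_1(t)}\le\tilde\mu[0,M]\le1-e^{-M}$, so $M\ge\Lambda_1(t)$. Therefore

$$\Lambda_2(t)\ge\Lambda_2(t_0)=\theta M-z(t_0)\ge\theta\Lambda_1(t)-\log k,$$

which is the lower bound.

For sharpness, choose $1<\kappa<k$, $0<c<\log\kappa$ and $c<b<\kappa c$. Rescale time so that $\tau=b$, and take $\lambda_1=1$. Put $t_0=b-c$ and $t_1=t_0+b/\kappa<b$. On $[t_0,t_1]$, let $L$ decrease linearly from $b$ to $0$. The image of $e^{-t}dt$ under this piece has density

$$d(l)=\kappa^{-1}e^{-t_0-(b-l)/\kappa}\le\kappa^{-1}e^{c}e^{-l}<e^{-l},\qquad0\le l\le b.$$

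The remainder $r(l)=e^{-l}-d(l)$ has integral $(1-e^{-t_0})+(e^{-t_1}-e^{-b})$. Choose $a\in(0,1)$ with $a\int_0^br=1-e^{-t_0}$, and complete the definition of $L$ by

$$a\int_0^{L(t)}r=1-e^{-t}\quad\text{on }[0,t_0],\qquad(1-a)\int_0^{L(t)}r=e^{-t_1}-e^{-t}\quad\text{on }[t_1,b].$$

Then $L$ is continuous and piecewise smooth, it preserves $e^{-t}dt$ on $[0,b]$, and $L(b)=b$. So $L(Y)$ has the law of $Y$. By (A.1),

$$\int_0^be^{-t}\phi(L)L'\,dt=\int_0^be^{-t}\phi(t)\,dt=\int_0^be^{-t}\phi(L)\,dt,$$

which is (A.8). The hazard $\lambda_2=1+L'/k$ is positive because $\kappa<k$. Finally, $\Lambda_2-\theta\Lambda_1$ equals $c/k$ at $t_0$ and $-t_1/k$ at $t_1$. Letting $\kappa\to k$, $c\to\log k$ and $b\to k\log k$ approaches both bounds in (A.7). □

PROOF OF THEOREM 4. By (A.4), we may work with $\Delta$ in place of $\sup_w|\theta(w)-\theta|$. Constants implied by $\lesssim$ depend only on $\theta,B,G,\tau$. Throughout the class, $|D|\le B\tau$, $H\ge H_0:=G(\tau)e^{-B\tau}$, and the functions $H$ are equicontinuous.

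*The case $\theta=1$.* By (A.1), $(1+s)F(s)=E\Phi_s\{D(Y)\}$, where $\Phi_s(d)=\int_0^d(1+s)/(e^l+s)\,dl$. Letting $s\to\infty$ and $s\to0$ and subtracting gives

$$E\{D(Y)-1+e^{-D(Y)}\}\le2\Delta.$$

Hence $ED(Y)^2\lesssim\Delta$. Put $a=\|D\|_\infty$. Since $D(0)=0$ and $|D'|\le B$, we have $|D|\ge a/2$ on an interval of length $a/(2B)$. The law of $Y$ dominates $H_0B^{-1}dt$, so $a^3\lesssim\Delta$.

For the lower bound, take $\lambda_1=1$. For small $\varepsilon$, the pigeonhole principle gives an interval $(t_0,t_0+2\varepsilon)\subset(0,\tau)$ that contains $Y$ with probability $\lesssim\varepsilon$. Fix a smooth, nonzero $g\ge0$ supported in $(0,1)$, with $|g'|\le1/2$. Set

$$D(t)=\varepsilon\big[a_1g\{(t-t_0)/\varepsilon\}-a_2g\{(t-t_0)/\varepsilon-1\}\big],$$

where $a_1,a_2>0$ are chosen so that $\max(a_1,a_2)=1$ and $ED(Y)=0$. For $|d|\le1$, $|\Phi_s(d)-d|\lesssim d^2$ uniformly in $s$. Thus $\Delta\lesssim\varepsilon^3$, while $\|D\|_\infty\asymp\varepsilon$.

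*The case $1<\theta<2$.* The upper bound is trivial. For the lower bound, take the pair from Theorem 1(ii), which has $\Delta=0$ and $\|\Lambda_2-\theta\Lambda_1\|_\infty>0$. Approximate its hazards in $L^1$ by smooth hazards with the same bounds. On bounded sets, $(1+s)/(e^l+s)$ is bounded and Lipschitz in $l$, uniformly in $s$. Along the approximating sequence, therefore, $\Delta\to0$, while $\|\Lambda_2-\theta\Lambda_1\|_\infty$ has a positive limit.

*The upper bound for $\theta\ge2$.* Suppose that $\Delta\lesssim\eta$. We first show that

$$|\nu(J)|\le\varepsilon\quad\text{for every interval }J,\qquad\text{where }\varepsilon\asymp1/\log(1/\eta).\tag{A.9}$$

We use Selberg's functions [15]. For a bounded interval $J$ and $N>0$, there are continuous integrable functions $\chi_-\le1_J\le\chi_+$ whose Fourier transforms vanish outside $[-N,N]$ and which satisfy $\int|\chi_\pm-1_J|=2\pi/N$.

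Let $\nu_0(dl)=e^{-l/2}\nu(dl)$. By (A.2), $\nu_0$ is bounded above by a constant multiple of Lebesgue measure. Hence

$$\int\chi_+\,d\nu_0-O(1/N)\le\nu_0(J)\le\int\chi_-\,d\nu_0+O(1/N).$$

For $J\subset[-B\tau,B\tau]$ and $N\ge1$, Fourier inversion and (A.5) give $|\int\chi_\pm\,d\nu_0|\lesssim\eta e^{\pi N}$. Take $N=\log(1/\eta)/(2\pi)$, and integrate by parts to remove the factor $e^{-l/2}$. This proves (A.9). By (A.3), it follows that

$$\operatorname{Leb}\{t:D(t)\in J\}\lesssim|J|+\varepsilon.\tag{A.10}$$

Next, put $M(t)=\max_{[0,t]}D$ and $d=3B^2\varepsilon/H_0$. We claim that $M-D<d$ on $[0,\tau]$ when $\eta$ is small. If not, let $v$ be the first time at which $M-D=d$. Put $b=M(v)$ and $J=[b-d,b]$, and choose $u<v$ with $D(u)=b$. Then $D([u,v])=J$. Since $\lambda_2\ge B^{-2}\lambda_1$,

$$d=\int_u^v(\lambda_1-\lambda_2)\le(1-B^{-2})\int_u^v\lambda_1,$$

and so $\mu(J)\ge(1+B^{-2})\,d\,H(v)$.

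Let $\sigma\le u$ be the first time at which $D\ge b-d$. Then $P\{D(Y)\ge b-d\}\le H(\sigma)$. Because $\theta-1\ge1$, (A.3) gives

$$d\,\big[B^{-2}H_0-\{H(\sigma)-H(v)\}\big]\le\varepsilon.\tag{A.11}$$

On $[\sigma,v]$ we have $b-2d\le D\le b$, so $v-\sigma\lesssim\varepsilon$ by (A.10). By equicontinuity, the bracket in (A.11) is at least $B^{-2}H_0/2$ for small $\eta$. The left side is then at least $3\varepsilon/2$, a contradiction. This proves the claim.

Consequently, $\{u:D(u)\le M(t)\}$ consists of $[0,t]$ and a set on which $M(t)-d\le D\le M(t)$. By (A.10), the latter set has measure $\lesssim\varepsilon$. Applying (A.9) to $(-\infty,M(t)]$ gives

$$\sup_t\Big|\int_0^tH(\lambda_2-\theta\lambda_1)\,du\Big|\lesssim\varepsilon.$$

Since $1/H$ is monotone and bounded, integration by parts yields $\|\Lambda_2-\theta\Lambda_1\|_\infty\lesssim\varepsilon$.

*The lower bound for $\theta\ge2$.* For a large integer $N$, put

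$$g_N(t)=\sin\{(N+1)\arccos(2t/\tau-1)\},\qquad Z(t)=1+c\int_0^t\frac{g_N}G\,du.$$

The substitution $2t/\tau-1=\cos v$ shows that $g_N$ is orthogonal on $[0,\tau]$ to all polynomials of degree less than $N$. Choose $c>0$, independently of $N$, so that $|Z-1|\le1/2$ and $|Z'/Z|\le1/2$. Set $S_1=Ze^{-t}$ and $S_2=Ze^{-\theta t}$. The hazards are continuous and lie in $[1/2,\theta+1/2]$, and

$$(1+s)F(s)=c(\theta-1)\int_0^\tau\frac{(1+s)e^{-t}}{e^{(\theta-1)t}+s}\,g_N(t)\,dt.$$

The fraction is analytic and bounded, uniformly in $s>0$, on a fixed complex neighborhood of $[0,\tau]$. By Bernstein's theorem on polynomial approximation of analytic functions, it lies within $O(e^{-c'N})$ of a polynomial of degree less than $N$, for some $c'>0$. Hence $\Delta\lesssim e^{-c'N}$.

Between two consecutive zeros of $g_N$ near $\tau/2$, the function $Z$ changes by an amount of order $1/N$. Therefore

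$$\|\Lambda_2-\theta\Lambda_1\|_\infty=(\theta-1)\|\log Z\|_\infty\gtrsim1/N.$$

Taking $N$ to be a sufficiently large multiple of $\log(1/\eta)$ completes the proof. □
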